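# Exact Incremental Learning Forces Projection Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental projection learning corrects the current function in a direction that does not depend on the new output, and still reproduces a batch result exactly. We ask which other methods can do this. Consider continuous methods that fit noise-free data and move the prediction part of the way toward each new output. The direction may depend arbitrarily on the past examples and the new input, and the step size may depend on everything. In a finite-dimensional space of analytic functions that depends on at least two variables, we prove that such a method is independent of the order of the examples if and only if it is weighted least squares. If it is also unbiased, it is projection learning, although neither linearity nor any optimality has been assumed. The condition on the variables is sharp, and we determine all the additional methods that appear without it. A corresponding converse is proved for the linear update used with correlated noise.

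## Keywords

Incremental learning; Projection learning; Order independence; Instrumental variables; Projective rigidity; Reproducing kernel Hilbert space

## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$, $\mu$ | function space and its dimension |
| $\psi_x$ | sampling function at the input $x$ |
| $S+i$, $S-i$ | sample $S$ with example $i$ added or removed |
| $A_S$ | sampling operator of $S$ |
| $f_S$, $r(S)$ | learning result and its vector of residuals |
| $\zeta_{S,x}$, $\lambda$ | direction and step size of an update |
| $z_x$, $w$ | instrument and weight |
| $z\otimes\psi$ | the operator $h\mapsto\langle h,\psi\rangle z$ |
| $g_S$ | forecast of the outputs |

## 1 Introduction

An incremental method builds each learning result from the preceding one. It is exact if it always agrees with a batch method, that is, if its result depends on the training examples but not on their order.

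Most incremental methods lack this property. The resource allocating network (Platt, 1991) is sensitive to the order, and the natural gradient method (Amari, 1998) matches batch learning only asymptotically. Exact methods include recursive least squares (Plackett, 1950) and incremental Wiener learning (Vijayakumar & Ogawa, 1999). Sugiyama and Ogawa (2001) showed that projection learning has an exact update

$$f_{m+1}=f_m+\beta_{m+1}\zeta_{m+1}, \tag{1}$$

in which the new output enters only through the scalar $\beta_{m+1}$. Each of these derivations starts from a quadratic criterion. They leave open whether a different choice of directions and step sizes, perhaps a highly nonlinear one, could also be exact.

Related characterizations are known. Csiszár (1991) derived least squares and maximum entropy from axioms for selecting a solution of a consistent linear system. A recent preprint (arXiv:2612.28764) shows that order invariance forces the loss of an on-line learner to have the form of an exponential family. In our problem the equations are overdetermined, no loss is given, and an update may use the whole past. Nor is it clear that an exact method must minimize anything. Instrumental variable estimators (Söderström & Stoica, 1983) have exact updates of the form (1) as long as their matrices remain invertible.

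In this paper, we prove a converse to the result of Sugiyama and Ogawa in two steps. First, every exact error-correcting method is an instrumental variable estimator whose instruments have the same orientations as the sampling functions. Second, with two or more input variables, this orientation condition leaves only weighted least squares. The second step is related to local forms of the fundamental theorem of projective geometry (Shiffman, 1995), and for $\mu=3$ it is close to the rigidity theorem for planar order types of Goaoc *et al.* (2018, Theorem 4). We prove it directly for every $\mu\ge3$, with no regularity assumed of the instruments. The contrast between one and several variables recalls the theorem of Mairhuber (1956) on interpolation.

Section 2 fixes the setting. The theorems are stated in Section 3 and proved in Section 4. Section 5 applies them to the two learning tasks studied by Sugiyama and Ogawa, which fall on opposite sides of the dichotomy.

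## 2 Formulation of the problem

Let $\mathcal D\subset\mathbf R^L$ be open and connected. Let $H$ be a real Hilbert space of analytic functions on $\mathcal D$, of finite dimension $\mu\ge3$, with reproducing kernel $K$. The sampling function $\psi_x=K(\cdot,x)$ satisfies $f(x)=\langle f,\psi_x\rangle$. We assume $\psi_x\ne0$ for every $x$.

A *sample* $S$ is a finite list of examples $(x_i,y_i)\in\mathcal D\times\mathbf R$. We refer to examples by their indices, write $\psi_i=\psi_{x_i}$, and put $A_Sf=(f(x_i))_{i\in S}$. A sample, or a list of inputs, is called

- *determining* if its sampling functions span $H$;
- a *basis* if it is determining and has size $\mu$;
- *generic* if any $\mu$ or fewer of its sampling functions are linearly independent;
- a *circuit* if it is generic and has size $\mu+1$.

For $\mu$ vectors $(v_b)_{b\in B}$ in $H$, we write $\det v_B$ for their determinant in a fixed orthonormal basis.

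A *learning method* assigns a function $f_S\in H$ to every determining sample. Its residuals are $r_i(S)=y_i-f_S(x_i)$. We impose nothing on the stage before the sample becomes determining.

By analyticity, a proper subspace of $H$ contains $\psi_x$ only for $x$ in a closed nowhere dense set. This has two consequences.

**(G1)** Finitely many generic samples all stay generic when an input from a suitable open dense set is appended. In particular, generic samples are dense.

**(G2)** If $\psi_x$ is an eigenvector of an operator for all $x$ in a nonempty open set, then the operator is scalar, since it has only finitely many eigenspaces.

We call $H$ *multivariate* if there are $h_0,h_1,h_2\in H$ such that the map $(h_1/h_0,\,h_2/h_0)$ has rank two at some point where $h_0\neq0$.

## 3 Characterization of exact incremental learning

### 3.1 Learning criterion

For a determining sample, projection learning uses the linear operator $X$ that minimizes the noise variance $E\|Xn\|^2$ subject to $XA_S=I$ (see Sugiyama & Ogawa, 2001). Its solution is classical.

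**Proposition 1** (Aitken, 1935) *If the noise covariance matrix $Q_S$ is positive definite, then the projection learning result is the first component of the unique solution $(f,c)$ of*

$$A_Sf+Q_Sc=y,\qquad A_S^*c=0. \tag{2}$$

*For $Q_S=\mathrm{diag}(1/w_i)$, it minimizes $\sum_i w_i(y_i-f(x_i))^2$.*

### 3.2 Error-correcting methods

We now discard the criterion and retain only the form of the update.

**Definition 1** *A learning method is an exact error-correcting method if the following hold.*

**(A1)** *$f_S$ does not depend on the order of $S$.*

**(A2)** *For each sample size, $f_S$ is continuous in $S$.*

**(A3)** *If $S$ is a basis, then $f_S$ interpolates $S$.*

**(A4)** *For every determining $S$ and input $x$ there is $\zeta_{S,x}\in H$ with $\zeta_{S,x}(x)=1$ such that, for every $y$,*

$$f_{S+(x,y)}=f_S+\lambda\,(y-f_S(x))\,\zeta_{S,x}\quad\text{for some }\lambda=\lambda(S,x,y)\in(0,1). \tag{3}$$

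Condition (A4) says that the direction is chosen before $y$ is seen, and that the prediction at $x$ moves part of the way toward $y$. It allows gradient steps with any positive definite preconditioner computed from the past, and any adaptive learning rate that stops short of $y$. Conditions (A1), (A3) and (A4) imply that noise-free data are learned correctly.

**Definition 2** *A map $z:\mathcal D\to H$ is an instrument if*

$$\det\psi_B\,\det z_B>0\quad\text{for every basis }B. \tag{4}$$

**Theorem 1** *A learning method is an exact error-correcting method if and only if there are a continuous instrument $z$ and a continuous function $w>0$ on $\mathcal D\times\mathbf R$ such that $f_S$ is the unique solution of*

$$\sum_{i\in S}w(x_i,y_i)\,\bigl(y_i-f(x_i)\bigr)\,z_{x_i}=0. \tag{5}$$

The map $\psi$ is itself an instrument, and for it eq.(5) is the normal equation of weighted least squares. Our main result is that in several variables nothing else occurs.

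**Theorem 2 (Converse of incremental projection learning)** *Let $H$ be multivariate.*

*(a) A learning method is an exact error-correcting method if and only if*

$$f_S=\operatorname*{argmin}_{f\in H}\sum_{i\in S}w(x_i,y_i)\,\bigl(y_i-f(x_i)\bigr)^2 \tag{6}$$

*for some continuous $w>0$ that does not depend on $S$.*

*(b) Suppose that such a method is unbiased for every target in $H$ under all independent, bounded, symmetric noise. Then $w$ depends only on $x$, and the method is projection learning for uncorrelated noise of variance $1/w(x)$.*

The hypothesis on $H$ is sharp in the following sense.

**Theorem 3** *If $H$ is not multivariate, then on some connected open subset of $\mathcal D$ there is an exact error-correcting method that is linear in the outputs and is not of the form (6).*

By analyticity, a multivariate space remains multivariate on every subdomain. Hence $H$ is multivariate if and only if the conclusion of Theorem 2(a) holds on every subdomain.

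### 3.3 Correlated noise

With correlated noise, $\beta_{m+1}$ in eq.(1) compares $y_{m+1}$ with a forecast that includes the predictable part of the noise. We therefore let the method maintain a forecast. Here $S$ denotes a determining set of distinct inputs.

**Definition 3** *An exact forecasting method assigns to each such set $S$ a linear map from outputs $y\in\mathbf R^S$ to pairs $(f_S,g_S)$, where $f_S\in H$ and $g_S:\mathcal D\to\mathbf R$ equals $y$ on $S$, so that the following hold.*

**(F1)** *If $y=A_Sh$ with $h\in H$, then $f_S=g_S=h$.*

**(F2)** *For $x\notin S$ there is a pair $k_{S,x}=(\zeta_{S,x},\eta_{S,x})$, independent of the outputs, with*

$$(f_{S+x},g_{S+x})=(f_S,g_S)+\bigl(y_x-g_S(x)\bigr)\,k_{S,x}.$$

**(F3)** *$\eta_{S,x}(x')\,\eta_{S,x'}(x)<1$ for distinct $x,x'\notin S$.*

Order independence is built in because $S$ is a set. Condition (F3) says that the gain of a correction passed from $x$ to $x'$ and back is less than one. No continuity is required.

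For any function $Q:\mathcal D\times\mathcal D\to\mathbf R$, put $Q_S=(Q(x,x'))_{x,x'\in S}$ and

$$d_S=\det\begin{pmatrix}Q_S&A_S\\-A_S^*&0\end{pmatrix}.$$

**Theorem 4** *Let $H$ be multivariate. The exact forecasting methods are precisely those obtained from a function $Q$ with $d_S>0$ for all determining $S$, by solving eq.(2) and setting*

$$f_S=f,\qquad g_S=f+\sum_{x\in S}c_x\,Q(\cdot,x). \tag{7}$$

Thus the equations of projection learning, which are also those of kriging (Matheron, 1973), are forced, including the side condition $A_S^*c=0$. The theorem does not make $Q$ symmetric. If the symmetric part of $Q_S$ is positive definite, then eq.(2) is nonsingular, and deforming $Q_S$ linearly to the identity shows $d_S>0$. In particular, every positive definite noise covariance is included.

## 4 Proofs of the theorems

Lemmas 1–4 concern a fixed exact error-correcting method, and $\zeta_{S,i}$ means $\zeta_{S,x_i}$. Note that $\zeta_{S,x}$ is unique and continuous in $(S,x)$, because it equals $h/h(x)$ for $h=f_{S+(x,f_S(x)+1)}-f_S$. The lemmas are proved in the Appendix.

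**Lemma 1** *For a determining sample $S$ and two further examples $i,j$,*

$$f_{S+i+j}-f_S\in\mathrm{span}\{\zeta_{S,i},\zeta_{S,j}\}.$$

The learning results therefore form planar quadrilaterals. The induction at the end of the proof of Theorem 1 uses an idea familiar for such lattices (Doliwa & Santini, 1997): three planes determine the last vertex of a cube.

**Lemma 2** *Each circuit $C$ has a vector $u^C\in\mathbf R^C$, defined up to a nonzero factor, with the following properties.*

*(i) For each $i\in C$, the vector $(u^C_k)_{k\ne i}$ is a nonzero multiple of $(\zeta_{C-i,i}(x_k))_{k\ne i}$. Each ratio $u^C_k/u^C_l$ is continuous in $C$ and depends on no outputs other than $y_k,y_l$.*

*(ii) $r(C)$ is a multiple of $u^C$.*

*(iii) If $\sum_k a_k\psi_k=0$ with $a\neq0$, then the numbers $a_ku^C_k$ are nonzero and have one sign.*

When $C$ lies in a larger sample, we extend $u^C$ by zeros.

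**Lemma 3** *If $T$ is generic of size $\mu+2$, then the vectors $u^{T-j}$, $j\in T$, span a two-dimensional space.*

**Lemma 4** *There is a continuous map $v:\mathcal D\times\mathbf R\to H$ such that, for every circuit $C$, any $\mu$ of the vectors $v_k=v(x_k,y_k)$ are independent and $\sum_{k\in C}u_k^Cv_k=0$. The line spanned by $v(x,y)$ does not depend on $y$.*

**Lemma 5** *If $H$ is multivariate, then every instrument, continuous or not, has the form $z_x=\rho(x)M\psi_x$, with $\rho>0$ and a fixed invertible operator $M$.*

We also use Cramer's rule in the following form. Suppose that $(\psi_k)_{k\in C}$ and $(v_k)_{k\in C}$ each consist of $\mu+1$ vectors spanning $H$, with nonzero linear relations $a$ and $u$, respectively. Then there is $\theta\ne0$ such that

$$a_ku_k=\theta\,\det\psi_{C-k}\,\det v_{C-k}\qquad(k\in C). \tag{8}$$

**(Proof of Theorem 1)** *Sufficiency.* Write $w_i=w(x_i,y_i)$ and $z_i=z_{x_i}$, and put $V_S=\sum_iw_i\,z_i\otimes\psi_i$. The Cauchy–Binet formula and eq.(4) give

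$$\det V_S=\sum_{\text{bases }B\subset S}\Bigl(\prod_{b\in B}w_b\Bigr)\det\psi_B\det z_B>0. \tag{9}$$

Hence eq.(5) has a unique solution, and (A1)–(A3) hold.

Now add an example $e=(x,y)$, and put $w=w(x,y)$ and $\kappa=\langle V_S^{-1}z_x,\psi_x\rangle$. Since $\psi_x\ne0$, some basis in $S+e$ contains $e$. By eq.(9), $1+w\kappa=\det V_{S+e}/\det V_S>1$, so $\kappa>0$. Eq.(5) gives $V_S(f_{S+e}-f_S)=w\,(y-f_{S+e}(x))\,z_x$. This is eq.(3) with

$$\zeta_{S,x}=\frac{V_S^{-1}z_x}{\kappa},\qquad\lambda=\frac{w\kappa}{1+w\kappa}. \tag{10}$$

*Necessity.* Take $v$ from Lemma 4. By Lemma 2(iii) and eq.(8), the product $\det\psi_B\det v_B$ has one sign on all bases contained in a given circuit. For any bases $B,B'$, (G1) provides a basis $B''$ such that $B+B''$ and $B'+B''$ are generic. Exchanging one example at a time shows that the sign is the same for all bases. After composing $v$ with a reflection if necessary, it is positive.

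Therefore $z_x=v(x,0)$ is a continuous instrument. Since $v(x,y)$ is nonzero, continuous, and confined to one line as $y$ varies, we have $v(x,y)=w(x,y)z_x$ with $w$ positive and continuous.

Let $\tilde f$ be the method defined by eq.(5) with these $z$ and $w$. It agrees with $f$ on bases. It also agrees on circuits, by Lemmas 2(ii) and 4, and hence by continuity on all determining samples of size $\mu+1$.

Suppose that they agree for all sizes below $m\ge\mu+2$, and let $T$ be generic of size $m$. Take distinct $i,j\in T$ and put $S=T-i-j$. The two methods have the same result and the same directions at $S$. Lemma 1 and eq.(10) give $f_T-\tilde f_T\in V_S^{-1}\mathrm{span}\{z_i,z_j\}$. The range of $V_T-V_S$ lies in $\mathrm{span}\{z_i,z_j\}$, so

$$V_T(f_T-\tilde f_T)\in\mathrm{span}\{z_i,z_j\}.$$

Since $\mu\ge3$, any three of the $z_i$ are independent, and the three planes spanned by their pairs meet only in zero. Thus $f_T=\tilde f_T$. Continuity extends this to all determining samples of size $m$. ■

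**(Proof of Theorem 2)** (a) Sufficiency is Theorem 1 with $z=\psi$. For necessity, substitute $z_x=\rho(x)M\psi_x$ from Lemma 5 into eq.(5) and cancel $M$. The result is the normal equation of eq.(6) with weight $\rho w$. This weight is continuous because $\rho(x)=\|z_x\|/\|M\psi_x\|$.

(b) Observe a target $f$ without noise on a basis, and then at an input $x$ with noise $\pm t$, each sign having probability $1/2$. By eq.(10), the error of the result at $x$ is $\pm t\,w_\pm\kappa/(1+w_\pm\kappa)$, where $w_\pm=w(x,f(x)\pm t)$ and $\kappa>0$ does not depend on the sign. Unbiasedness gives $w_+=w_-$. Since $f(x)$ and $t>0$ are arbitrary, $w$ does not depend on $y$. Proposition 1 completes the proof. ■

**(Proof of Theorem 3)** Choose $h\in H$ and an open set on which $h>0$ and the map $x\mapsto\psi_x/h(x)$ has nonzero differential. This is possible because the $\psi_x$ over any nonempty open set span $H$. Since $H$ is not multivariate, the differential has rank one. The analytic constant rank theorem gives a coordinate box on which

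$$\psi_x=h(x)\,\gamma(\tau(x)),$$

where $\tau$ is the first coordinate and $\gamma$ is an analytic curve spanning $H$.

The Wronskian of $\gamma$ does not vanish identically. By taking divided differences, we may shrink the range of $\tau$ to an interval $J$ on which

$$\det(\gamma(t_1),\dots,\gamma(t_\mu))\Big/\prod_{i<j}(t_j-t_i) \tag{11}$$

is nonzero and of one sign for distinct $t_1,\dots,t_\mu$. Let $\phi$ be an increasing homeomorphism of $J$ that is the identity on a subinterval but not everywhere. Then $z_x=h(x)\gamma(\phi(\tau(x)))$ is a continuous instrument. With $w=1$, Theorem 1 gives a linear exact error-correcting method.

Suppose that this method has the form (6) with a weight $w'$. Fix a basis $B$ and define $M$ by $M(w'_b\psi_b)=z_b$ for $b\in B$. Let $e=(x,y)$ be such that $B+e$ is generic and $y\ne f_B(x)$. The residuals of $B+e$ satisfy

$$\sum_k r_kz_k=0,\qquad\sum_k r_kw'_k\psi_k=0,\qquad r_e\ne0.$$

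Hence $z_x=w'(x,y)M\psi_x$, and this holds for an open dense set of $x$. Since $z_x=\psi_x$ on an open set, (G2) shows that $M$ is scalar. But $z_x$ and $\psi_x$ are independent on the nonempty open set where $\phi(\tau(x))\ne\tau(x)$, a contradiction. ■

**(Proof of Theorem 4)** Assume (F1) and (F2), and let $\mathcal L_S$ be the space of all pairs $(f_S,g_S)$. A member of $\mathcal L_S$ is determined by the values of its second component on $S$. For a basis $B$, $\mathcal L_B$ equals $H_0=\{(h,h):h\in H\}$. The function $\eta_{S,x}$ is $0$ on $S$ and $1$ at $x$, and $\mathcal L_{S+x}=\mathcal L_S\oplus\mathbf Rk_{S,x}$. Comparing values on $S+x+x'$ gives

$$k_{S,x}-\eta_{S,x}(x')\,k_{S,x'}=\bigl(1-\eta_{S,x}(x')\eta_{S,x'}(x)\bigr)\,k_{S+x',x}. \tag{12}$$

*Sufficiency.* Let all $d_S$ be positive. Uniqueness in eq.(2) gives (F1). If $y_x=g_S(x)$, then the solution for $S$, extended by $c_x=0$, solves the system for $S+x$. By linearity, (F2) follows. Cramer's rule shows that the coefficient $c_x$ of $k_{S,x}$ is

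$$c_x(k_{S,x})=d_S/d_{S+x}. \tag{13}$$

This is positive, while $c_x(k_{S,x'})=0$. Taking the coefficient $c_x$ in eq.(12) gives (F3).

*Necessity.* We first construct the coefficients. Let $\mathcal L$ be the union of all $\mathcal L_S$, and let $\mathcal L^x$ be the union over the sets $S$ not containing $x$. Both are vector spaces.

If $S\subset S'$ and $x\notin S'$, then eq.(12) and (F3) show that $k_{S',x}$ is a positive multiple of $k_{S,x}$ modulo $\mathcal L_{S'}$. Since $k_{S',x}\notin\mathcal L_{S'}$, it follows that $k_{S,x}\notin\mathcal L^x$. Every determining set is contained in some such $S'+x$, so $\mathcal L=\mathcal L^x\oplus\mathbf Rk_{S,x}$. There is thus a linear functional $c_x$ on $\mathcal L$ with kernel $\mathcal L^x$ such that $c_x(k_{S,x})>0$ for every $S\not\ni x$.

Let $\mathcal F$ be the space of finitely supported real functions on $\mathcal D$. The map $c=(c_x)_x$ sends $\mathcal L_S$ into $\mathbf R^S\subset\mathcal F$ and vanishes on $H_0$. Take a basis $B\subset S$ and add the remaining inputs one by one. The resulting pairs $k$ form a basis of $\mathcal L_S/H_0$, on which $(c_x)_{x\in S\setminus B}$ is triangular with positive diagonal. Therefore, with $N=c(\mathcal L)$,

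$$\ker c=H_0,\qquad\mathcal F=N\oplus\mathbf R^B,\qquad c(\mathcal L_S)=N\cap\mathbf R^S. \tag{14}$$

Identify $\mathcal F/N$ with $H$, and let $z_x$ be the class of the unit vector at $x$. By eq.(14), $\det z_B\ne0$ for every basis.

Suppose that $C-i$ and $C-j$ are bases, and let $\sum_{x\in C}a_x\psi_x=0$ with $a\ne0$. Then $a_i,a_j\neq0$. The functional $(f,g)\mapsto\sum_{x\in C}a_xg(x)$ vanishes on $H_0$, and it equals $1$ on both $k_{C-i,i}/a_i$ and $k_{C-j,j}/a_j$. Since $\dim\mathcal L_C/H_0=1$, these two pairs have the same image $u$ under $c$. This $u$ is a relation among the $z_x$, $x\in C$, with $a_iu_i>0$ and $a_ju_j>0$. By eq.(8) and basis exchange, $\det\psi_B\det z_B$ has one sign on all bases. After a reflection if necessary, $z$ is an instrument.

Apply Lemma 5 and replace each $c_x$ by $\rho(x)c_x$. Then $N=\{c\in\mathcal F:\sum_xc_x\psi_x=0\}$. The linear map $c(f,g)\mapsto g-f$ is well defined on $N$. Extend it linearly to $\mathcal F$, and let $Q(\cdot,x)$ be the image of the unit vector at $x$.

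By eq.(14), formula (7) is a bijection from the pairs $(f,c)\in H\times\mathbf R^S$ with $A_S^*c=0$ onto $\mathcal L_S$. Hence eq.(2) is nonsingular and yields the given method. Finally, $d_B=(\det\psi_B)^2>0$ for a basis, so eq.(13) gives $d_S>0$ by induction. ■

## 5 Examples

### 5.1 Trigonometric polynomials

The first simulation of Sugiyama and Ogawa (2001) uses trigonometric polynomials of degree at most four. On $(-\pi,\pi)$, the determinant $\det\psi_B$ is a nonzero constant times $\prod_{i<j}\sin((x_j-x_i)/2)$. The quotient (11), with $\gamma=\psi$, therefore has one sign on the whole interval.

Put $\phi(x)=x$ for $x\le0$ and $\phi(x)=x^2/\pi$ for $x>0$. By the proof of Theorem 3, the equation

$$\sum_i\bigl(y_i-f(x_i)\bigr)\,K(\cdot,\phi(x_i))=0$$

defines a linear, unbiased, exact error-correcting method that is not least squares for any weights. Its update is given by eq.(10).

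### 5.2 Sensorimotor maps

Both function spaces used there for the two-joint robot arm contain $\ddot\theta_1$, $\ddot\theta_2$ and $\ddot\theta_1\cos\theta_2$. The ratios $\ddot\theta_2/\ddot\theta_1$ and $\cos\theta_2$ show that they are multivariate. We take the interior of the input box and delete the points where $\psi_x=0$. These lie in $\{\ddot\theta_1=\ddot\theta_2=0\}$, so the domain stays connected. By Theorem 2, incremental projection learning is the only unbiased exact error-correcting method for this task, up to the choice of the noise variance.

## 6 Conclusion

We determined all exact error-correcting methods in finite-dimensional spaces of analytic functions with $\mu\ge3$. In several variables they are the weighted least squares methods, and the unbiased ones are projection learning. Each unbiased one is therefore optimal for some noise variance, although no optimality was required of it. In one variable, other exact methods can exist. For linear methods that also forecast the noise, the equations of projection learning are again forced in several variables. We have not determined what further condition on the updates makes their kernel $Q$ symmetric.

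## Appendix

### A Proof of Lemma 1

Write $\zeta_i=\zeta_{S,i}$, $\zeta_j=\zeta_{S,j}$ and $\Pi=f_S+\mathrm{span}\{\zeta_i,\zeta_j\}$. Put

$$F_i(s)=f_{S+(x_i,s)},\qquad F_j(t)=f_{S+(x_j,t)},\qquad F(s,t)=f_{S+(x_i,s)+(x_j,t)}.$$

The first two lie in $\Pi$. By (A1) and (A4), for fixed $t$ all the points $F(s,t)$ lie on one line through $F_j(t)$. For fixed $s$ they lie on one line through $F_i(s)$.

Suppose first that $\zeta_i(x_j)\ne0$. The continuous function $s\mapsto F_i(s)(x_j)$ is then nonconstant, so its range contains an open interval $J$ that avoids $f_S(x_j)$. Let $t=F_i(s_0)(x_j)\in J$. By eq.(3), $F(s_0,t)=F_i(s_0)\in\Pi$. This point differs from $F_j(t)$, since $\lambda<1$ gives $F_j(t)(x_j)\ne t$. The line through the two points lies in $\Pi$, so $F(s,t)\in\Pi$ for all $s$ and all $t\in J$.

Now fix $s$, and choose $t_0\in J$ with $t_0\ne F_i(s)(x_j)$. Then $F(s,t_0)$ and $F_i(s)$ are distinct points of $\Pi$. Hence $F(s,t)\in\Pi$ for every $t$.

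If $\zeta_i(x_j)=0$, then $\zeta_i$ and $\zeta_j$ are independent, because $\zeta_j(x_j)=1$. Approximate $x_j$ by inputs at which the nonzero analytic function $\zeta_i$ does not vanish. The linear dependence of $F(s,t)-f_S$, $\zeta_i$ and $\zeta_j$ passes to the limit, which proves the claim. ■

### B Proof of Lemma 2

All $a_k$ are nonzero. Put $\Delta=\sum_ka_ky_k$. By (A3), $y_i-f_{C-i}(x_i)=\Delta/a_i$. Let $\lambda_i$ be the step size when $i$ is added last. Eq.(3) gives

$$a_ir_i(C)=(1-\lambda_i)\Delta,\qquad r_k(C)=-\lambda_i\frac{\Delta}{a_i}\,\zeta_{C-i,i}(x_k)\quad(k\ne i). \tag{15}$$

When $\Delta\ne0$, it follows that $a_k\zeta_{C-i,i}(x_k)=-a_i(1-\lambda_k)/\lambda_i$, which has the sign of $-a_i$. This sign statement remains true when $\Delta=0$, since changing $y_i$ changes $\Delta$ but not $\zeta_{C-i,i}$.

For distinct $k,l$, choose $i\ne k,l$ and put $q_{kl}=\zeta_{C-i,i}(x_k)/\zeta_{C-i,i}(x_l)$. This is continuous in $C$, and it equals $r_k(C)/r_l(C)$ when $\Delta\ne0$. By continuity, it is independent of the choice of $i$, and $q_{kl}q_{ln}=q_{kn}$ holds everywhere, with $q_{kk}=1$. Define $u^C$ by $u^C_k/u^C_l=q_{kl}$. Properties (i) and (iii) follow. Property (ii) is clear when $\Delta\ne0$, and otherwise $r(C)=0$ by eq.(15). ■

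### C Proof of Lemma 3

Write $u^j=u^{T-j}$. Its only zero coordinate is $j$. We first show that, for distinct $i,j,k$ and $B=T-i-k$,

$$u^j|_B\in\mathrm{span}\{u^i|_B,\;u^k|_B\}. \tag{16}$$

By Lemma 2(i), changing $y_i$ and $y_k$ changes these three restrictions only by nonzero factors. We may therefore choose those two outputs freely.

Let $h_t\in H$ interpolate $B-j$ and satisfy $h_t(x_j)=y_j+t$. Set $y_i=h_t(x_i)$ and $y_k=h_t(x_k)+\epsilon$. For $\epsilon=0$ we have $f_{T-j}=h_t$. For a small fixed $\epsilon>0$, the number $f_{T-j}(x_j)-y_j$ thus has opposite signs at $t=\pm1$, and so it vanishes at some $t$.

For that $t$, eq.(3) gives $f_T=f_{T-j}$. Since $\epsilon\ne0$, no member of $H$ interpolates $T-j$. Hence $r(T)$ is a nonzero multiple of $u^j$. On $B$, the vector $r(T)$ consists of the values of $f_B-f_T$. Lemmas 1 and 2(i) now give eq.(16).

Next let $i,k,l,n$ be distinct. On the coordinates $\{l,n\}$, the vectors $u^i$ and $u^l$ are independent, since the first has no zero entry and the second has exactly one. By eq.(16) with $j=l$, the vectors $u^i$ and $u^k$ are also independent there.

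Finally fix distinct $i,j,k$. The set $R=T-i-j-k$ has $\mu-1\ge2$ elements, so $u^i,u^j,u^k$ are pairwise independent on $R$. By eq.(16), they satisfy a nontrivial relation on $R$, unique up to a factor, and this relation also holds at the coordinate $j$. Permuting $i,j,k$ shows that it holds at $i$ and $k$ as well. Thus $u^j\in\mathrm{span}\{u^i,u^k\}$. ■

### D Proof of Lemma 4

Let $E$ be generic and let $B\subset E$ be a basis. The vectors $u^{B+e}$, $e\in E\setminus B$, span a complement of $\mathbf R^B$ in $\mathbf R^E$. This complement does not depend on $B$. Indeed, let $B'=B-b+b'$. Then $B'+b=B+b'$, and for every other $e\in E\setminus B'$, Lemma 3 places $u^{B'+e}$ in the span of the independent vectors $u^{B+b'}$ and $u^{B+e}$.

Call this complement $N_E$. It contains $u^C$ for every circuit $C\subset E$, and the classes of any $\mu$ unit vectors form a basis of $\mathbf R^E/N_E$.

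For a basis $B$ and an example $e$ with $B+e$ generic, put

$$p_B(e)=-\bigl(u^{B+e}_b/u^{B+e}_e\bigr)_{b\in B}.$$

This is the coordinate vector of the class of $e$ with respect to the classes of $B$, in any generic $E\supset B+e$. By Lemma 2(i), it is continuous in $e$, and the line it spans does not depend on the output of $e$.

Fix a basis $B_0$. For each basis $B$ with $B_0+B$ generic, let $G_B$ be the invertible matrix with columns $p_{B_0}(b)$, $b\in B$. Then

$$G_B\,p_B(e)=p_{B_0}(e)$$

whenever $B_0+B+e$ is generic, which holds for an open dense set of $e$. By continuity, the maps $G_Bp_B$ agree on the overlaps of their open domains. These domains cover $\mathcal D\times\mathbf R$ by (G1). The maps therefore define one continuous map $v$ into $\mathbf R^{B_0}$, which we identify with $H$.

Given a circuit $C$, choose $B$ with $B_0+B$ and $B+C$ generic. The required independence and relation hold in $\mathbf R^{B+C}/N_{B+C}$, hence for $p_B$, and hence for $v$. ■

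### E Proof of Lemma 5

*Step 1: a fact about monotone functions.* Let $(s,t)$ map a set $W$ onto an open rectangle $I\times J$. Suppose that $F,G:W\to\mathbf R$ satisfy, for all $x,x'\in W$,

$$\begin{aligned}
s(x)<s(x')&\;\Rightarrow\;F(x)<F(x'),\\
t(x)<t(x')&\;\Rightarrow\;G(x)<G(x'),\\
(s-t)(x)<(s-t)(x')&\;\Rightarrow\;(F-G)(x)<(F-G)(x').
\end{aligned} \tag{17}$$

We claim that $F-\alpha s$ and $G-\alpha t$ are constant for some $\alpha>0$.

Choosing one point of $W$ above each value of $s$ defines an increasing function $\bar F$ on $I$. We have $F(x)=\bar F(s(x))$ whenever $\bar F$ is continuous at $s(x)$. Define $\bar G$ on $J$ likewise.

Consider an interval in $I$ and one in $J$, both with continuity points as endpoints. If their lengths differ, the last line of eq.(17) shows that the shorter interval has the smaller increment. A monotone function has arbitrarily small increments, so neither $\bar F$ nor $\bar G$ can jump. By continuity, intervals of equal length then have equal increments. Thus the increment of either function over a short interval depends only on its length, and both functions are affine with the same positive slope.

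*Step 2: choice of a basis.* Since $H$ is multivariate, after renumbering the coordinates there is a point $p$ at which $\psi_p,\partial_1\psi_p,\partial_2\psi_p$ are independent. Let $b_1$ be any input with $\psi_{b_1}$ not parallel to $\psi_p$. Complete it to a basis $B=(b_1,\dots,b_\mu)$ and write

$$\psi_x=\sum_k\ell_k(x)\psi_{b_k},\qquad z_x=\sum_kn_k(x)z_{b_k}.$$

We can choose $b_2,\dots,b_\mu$ so that every $\ell_k(p)$ is nonzero and $(\ell_j/\ell_1,\ell_k/\ell_1)$ has rank two at $p$ for all $2\le j<k\le\mu$. For the rank condition, it suffices that $\psi_p,\partial_1\psi_p,\partial_2\psi_p$ and the $\psi_{b_i}$ with $i\ne1,j,k$ be independent. Each requirement is therefore the nonvanishing of a determinant analytic in $(b_2,\dots,b_\mu)$. None of these determinants vanishes identically, because the sampling functions span $H$.

*Step 3: the instrument near $p$.* Replace some members of $B$ by arbitrary inputs $x_1,\dots,x_r$ and apply eq.(4). This shows that every nonzero $r\times r$ minor of $(\ell_k(x_i))$ has the same sign as the corresponding minor of $(n_k(x_i))$.

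For $r=1$, we find that $n_k$ has the sign of $\ell_k$ near $p$. Changing the sign of both when necessary, we take them to be positive. Fix $2\le j<k\le\mu$ and put

$$s=\log\frac{\ell_j}{\ell_1},\quad t=\log\frac{\ell_k}{\ell_1},\quad F=\log\frac{n_j}{n_1},\quad G=\log\frac{n_k}{n_1}.$$

By the rank condition, $(s,t)$ maps a neighborhood of $p$ onto an open rectangle. The minors with $r=2$ give eq.(17). By Step 1, $n_j/n_1$ and $n_k/n_1$ are positive constant multiples of $(\ell_j/\ell_1)^\alpha$ and $(\ell_k/\ell_1)^\alpha$.

The minors with $r=3$ now show that $(X,Y)\mapsto(X^\alpha,Y^\alpha)$ preserves the orientation of noncollinear triples in an open rectangle. Three distinct collinear points are a limit of triples of either orientation, so their images are collinear. The image of a segment of $X+Y=\text{const}$ has slope $-(Y/X)^{\alpha-1}$, which is constant only for $\alpha=1$.

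Consequently $n_k/n_1=\omega_k\,\ell_k/\ell_1$ near $p$ for all $k$, with constants $\omega_k>0$. These identities are unaffected by the sign changes. Define $M$ by $M\psi_{b_k}=\omega_kz_{b_k}$. Then $z_x$ is a positive multiple of $M\psi_x$ for all $x$ near $p$, and also for $x=b_1$.

*Step 4: all inputs.* By (G2), the values of $z$ near $p$ determine $M$ up to a positive factor. Hence one $M$ serves for every choice of $b_1$, that is, for every input whose sampling function is not parallel to $\psi_p$. Repeat the argument at a point $p'$ close to $p$ with $\psi_{p'}$ not parallel to $\psi_p$. By (G2) it gives the same $M$ up to a positive factor, and it covers the remaining inputs. ■
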